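# Sharp Minimax Regret for Policy Learning from Actively Collected Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a budget of $T$ pairwise comparisons among $K$ arms must choose a contextual policy from a class of Natarajan dimension $d$. When all win probabilities lie in $[\delta,1-\delta]$, the known upper and lower bounds on the simple regret differ by a factor exponential in $K$. We remove this gap. For $d\ge3$ and large $T$, the minimax regret under the Bradley–Terry–Luce model is $\sqrt{(K+1/\delta)\,d\log K/T}$, up to universal constants. For arbitrary preferences, scored by their uniformly weighted projection onto that model, it is $K\sqrt{d\log K/(\delta T)}$ throughout the range of $\delta$ studied earlier. For all other $(K,\delta)$ we determine it within a factor $\sqrt{\log(1/\delta)}$. The upper bounds need only an average-case $o(T^{-1/4})$ error from the preference estimator, and we show that the exponent $1/4$ cannot be lowered.

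## 1 Introduction

A prompt router decides which of several language models should answer each request. It is commonly trained on judgments of which of two responses is better. Such judgments are expensive, and the pool of models is large. It therefore matters how the required budget grows with the number of models.

Roy, Ren and Yu (2026), henceforth RRY, cast this task as fixed-budget policy learning. They sample each pair in proportion to its outcome variance and maximize a debiased estimate of the policy value. Their Theorem 2 gives
$$\sqrt T\,\mathbb E R(\hat\pi_T)\lesssim(1+\kappa(\Pi))\big(\sqrt{V^*}+C_1\big)+o(1),\qquad C_1\asymp K^2\delta^{-K-2}.\tag{1}$$
Here $\kappa(\Pi)$ is the entropy integral of the policy class and $V^*$ is a variance functional. Their lower-bound instances have regret of order $\sqrt{d/T}$. The exponent of $T$ is thus settled, but the dependence on $K$ and $\delta$ is not. This paper determines that dependence.

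### 1.1 Prior Art

Policy learning from debiased scores was developed by Athey and Wager (2021) and Zhou, Athey and Wager (2023). Zhan et al. (2024) treat adaptively collected data, and Kato et al. (2024) also optimize the design. These works observe numerical rewards. Our chaining argument follows this line of work.

For comparison data, we use the influence function of Li and Li (2025), as RRY do. Frauen et al. (2026) weight pairs by both variance and influence, which gives A-optimal designs for average scores. Our design is a worst-contrast version of that idea, in the spirit of Kiefer and Wolfowitz (1960). The role of effective resistance in the Bradley–Terry–Luce (BTL) model is known from Hendrickx, Olshevsky and Saligrama (2019); see also Han, Luo and Xu (2026). Ben Yahmed, Abeille and Calauzènes (2026) remove the curvature constant from the leading term of the cumulative regret against the best arm. Our benchmark is a restricted policy class, for which $1/\delta$ turns out to be unavoidable.

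For contextual bandits with $K^d$ policies, product constructions such as that of Agarwal et al. (2012) miss the upper bound by $\sqrt{\log K}$. Ito (2024) recovered this factor against restricted learners. Chase, Ito and Mehalel (2025) recovered it against all learners, using an adaptive adversary. Our setting has unrestricted learners and i.i.d. contexts, so it needs a different argument.

### 1.2 Our Contributions

Put $J=\min\{K,\delta^{-1/2}\}$. There are three contributions.

- **A stronger form of (1).** With a new sampling rule, Theorem 2 deletes $C_1$ and replaces $V^*$ by a quantity $\bar V\le8V^*$. It allows misspecification and general projection weights. Its estimation and entropy conditions are weaker, and its remainder has only polynomial constants.
- **Worst-case variance bounds.** We prove $\bar V\lesssim K+1/\delta$ under BTL. For arbitrary preferences and uniform weights we prove $\bar V\lesssim K\log^2(1/\delta)+J^2/\delta$.
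- **Lower bounds for all adaptive algorithms.** Theorem 1 matches the resulting rates, including $\log K$, under BTL and whenever $K\log^2(1/\delta)\le\delta^{-2}$.

RRY's positivity assumption also applies to projection weights that sum to one, so it forces $\delta\le2/(K(K-1))$. In that range, with uniform weights and $d\ge3$, the worst-case orders of $\sqrt T\,\mathbb ER$ compare as follows.

| | Lower bound | Upper bound |
|---|---|---|
| RRY | $\sqrt d$ | $K^2\delta^{-K-2}\sqrt{d\log K}$ |
| Here, BTL | $\sqrt{(K+1/\delta)d\log K}$ | the same |
| Here, arbitrary preferences | $K\sqrt{d\log K/\delta}$ | the same |

### 1.3 Roadmap

Section 2 fixes the model and Section 3 gives the algorithm. Section 4 states the lower and upper bounds and outlines their proofs. Section 5 lists what remains open. Full proofs are in the appendix.

### 1.4 Notation

Let $[K]_2$ be the set of pairs $e=(a,b)$ with $1\le a<b\le K$. Write $\mathbf 1_a$ for a coordinate vector, $\gamma_{ab}=\mathbf 1_a-\mathbf 1_b$, and $\operatorname{osc}(\theta)=\max_a\theta_a-\min_a\theta_a$. The logistic function is $\sigma$, and $L^+$ is the pseudoinverse of $L$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. Throughout, $K\ge2$ and $0<\delta\le1/4$. Suprema over policies are assumed measurable.

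## 2 Preliminaries

### 2.1 Problem Setup

A *preference vector* is an element $m$ of $\mathcal M=[\delta,1-\delta]^{[K]_2}$. Arm $a$ beats arm $b$ with probability $m_{ab}=1-m_{ba}$, and we set $v_e=m_e(1-m_e)$. Let $\mathcal B\subseteq\mathcal M$ be the set of BTL vectors, those of the form $m_{ab}=\sigma(\theta_a-\theta_b)$.

Given positive weights $r_{ab}=r_{ba}$, let $\theta(m;r)$ minimize $\sum_er_e\,\mathrm{KL}(m_e\Vert\sigma(\gamma_e^\top\theta))$ subject to $\sum_a\theta_a=0$. The objective is strictly convex and coercive on this subspace. Summing its stationarity equations over a set $S$ of arms gives the *cut identity*
$$\sum_{a\in S,\,b\notin S}r_{ab}\,\sigma(\theta_b-\theta_a)=\sum_{a\in S,\,b\notin S}r_{ab}\,m_{ba}.\tag{2}$$
Put $h_e=\sigma'(\gamma_e^\top\theta)$ and $L=\sum_er_eh_e\gamma_e\gamma_e^\top$. By the implicit function theorem, $\theta$ is smooth in $m$, with
$$\frac{\partial\theta}{\partial m_e}=r_eL^+\gamma_e,\qquad g^{ij}_e(m;r):=\frac{\partial(\theta_i-\theta_j)}{\partial m_e}=r_e\,\gamma_{ij}^\top L^+\gamma_e.\tag{3}$$
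Neither $\theta$ nor $g$ changes when $r$ is rescaled. We write $\Omega_{ij}=\gamma_{ij}^\top L^+\gamma_{ij}$ for the effective resistance between $i$ and $j$.

An instance $P$ consists of a law $P_X$ on a context space $\chi$ and a map $m:\chi\to\mathcal M$. As in RRY, the target is $\theta^*(x)=\theta(m(x);\rho(x))$, where $\rho(x)$ is a known probability vector on $[K]_2$. If $m(x)\in\mathcal B$, the target does not depend on the weights.

### 2.2 Strategies and Their Regret

In round $t$ an algorithm sees $X_t$, selects a pair $e_t$, and observes a binary outcome $Y_t$. After $T$ rounds it returns a policy $\hat\pi_T$ from a class $\Pi$ of maps $\chi\to[K]$. Value and regret are
$$Q(\pi)=\mathbb E\,\theta^*_{\pi(X)}(X),\qquad R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi).$$
The regret does not depend on how the scores are centered. For $\mathcal C\in\{\mathcal B,\mathcal M\}$ and uniform $\rho$, define
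$$\mathfrak R_T(\Pi,\mathcal C)=\inf_{\text{algorithms}}\ \sup_{P:\ m(\chi)\subseteq\mathcal C}\mathbb ER(\hat\pi_T).$$

The Natarajan dimension of $\Pi$ is the largest $d$ for which there are $d$ contexts, each with two distinct labels, such that $\Pi$ realizes all $2^d$ selections. Let $N(\eta)$ be the largest $\eta$-covering number of $\Pi$ under the distance $\nu\{\pi\ne\pi'\}$, over finitely supported laws $\nu$. Set
$$\kappa(\Pi)=\int_0^1\sqrt{\log N(\eta^2)}\,d\eta.$$
This is the Hamming entropy integral in (1), with repeated contexts counted with multiplicity.

## 3 An Influence-Weighted Learning Strategy

### 3.1 Sampling for the Hardest Contrast

Suppose pairs are drawn from a law $w$. The largest variance of a debiased score difference is then
$$\Phi(m,w,r)=\max_{i,j}\sum_e\frac{g^{ij}_e(m;r)^2\,v_e}{w_e}.$$
Let $\mathcal W$ be the set of probability vectors with $w_e\ge1/(K(K-1))$ for all $e$. The algorithm has two versions:

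- The **robust version** uses $r(x,w)=\rho(x)$.
- The **BTL version** uses $r(x,w)=w$. It is meant for instances with $m(\chi)\subseteq\mathcal B$, where the weights can be chosen freely.

Let $\hat m_t$ be an estimate of $m(X_t)$ fitted on the earlier rounds. Choose, measurably,
$$w_t\in\arg\min_{w\in\mathcal W}\Phi(\hat m_t,w,r(X_t,w)),\qquad r_t=r(X_t,w_t),$$
and draw $e_t\sim w_t$. In the robust version this is a convex program. The corresponding oracle variances are
$$V(x)=\min_{w\in\mathcal W}\Phi(m(x),w,r(x,w)),\qquad \bar V=\mathbb E\big[V(X)+\operatorname{osc}(\theta^*(X))^2\big].$$

**Remark 1.** The rule $w\propto v$ can starve the pairs that matter. Let $K-1\ge2$ tied arms each beat arm $K$ with probability $1-\delta$, and put $v=\delta(1-\delta)$. By (3), $v\sum_ag^{1K}_{aK}=1$. Cauchy–Schwarz then shows that this rule has $\Phi\ge1/(v\sum_aw_{aK})\ge(K-2)/(8\delta^2)$.

### 3.2 Recommendation from Debiased Scores

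The recommendation step is that of RRY, applied with the weights $r_t$:
$$\Gamma_t=\theta(\hat m_t;r_t)+\frac{\partial\theta}{\partial m_{e_t}}(\hat m_t;r_t)\,\frac{Y_t-\hat m_{t,e_t}}{w_{t,e_t}},\qquad \hat\pi_T\in\arg\max_{\pi\in\Pi}\sum_{t=1}^T\Gamma_{t,\pi(X_t)}.$$

## 4 Theoretical Guarantees

Put $\Delta_t=\Vert\hat m_t-m(X_t)\Vert_\infty$ and $\varepsilon_T^2=T^{-1}\sum_t\mathbb E\Delta_t^2$. We use three conditions.

**(A1) Sampling model.** Each $X_t\sim P_X$ is independent of the past. Given the past, $X_t$ and $e_t$, the outcome $Y_t$ is Bernoulli with mean $m_{e_t}(X_t)$.

**(A2) Positivity.** We have $m(x),\hat m_t\in\mathcal M$, and $\rho_e(x)\ge r_0$ for some $r_0\in(0,K^{-2}]$.

**(A3) Average consistency.** $\varepsilon_T^2=o(T^{-1/2})$.

RRY's consistency condition has a supremum over contexts inside the expectation, and it implies (A3). Both conditions concern the estimator as fitted on the data that the algorithm collects.

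**Remark 2.** For finite $\chi$, (A3) can always be met uniformly in $P$. Since $w_t\in\mathcal W$, we may implement it by tossing a fair coin and drawing a uniform pair on heads. Estimate $m_e(x)$ by its clipped frequency in those rounds, or by $1/2$ if there are no observations. The sample size $n$ is binomial with parameters $t-1$ and $p=P_X(x)/(K(K-1))$. The mean squared error is at most $\mathbb E(n+1)^{-1}\le1/(tp)$. Hence $\mathbb E\Delta_t^2\le K^4|\chi|/t$.

Two preliminary lemmas control the projection and the entropy.

**Lemma 1.** Let $r$ be a probability vector with all $r_e\ge r_0$, and put $\bar\Omega=2K/(\delta r_0)$. For $m,m'\in\mathcal M$ we have $\operatorname{osc}\theta(m;r)\le K\log(1/\delta)$ and
$$|g^{ij}_e(m;r)|\le r_e\bar\Omega,\qquad |g^{ij}_e(m;r)-g^{ij}_e(m';r)|\le r_e\bar\Omega^2\Vert m-m'\Vert_\infty.$$

**Lemma 2** (standard). If $\Pi$ has Natarajan dimension at most $d$, where $d\ge1$, then $\log N(\eta)\le2d\log(3\mathrm eK^2/\eta)$ for $0<\eta\le1$. In particular $\kappa(\Pi)\lesssim\sqrt{d\log K}$.

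### 4.1 Regret Lower Bound

A class may use only two of the arms, so a lower bound that grows with $K$ must choose its class.

**Theorem 1.** For every $K\ge2$ and $d\ge3$ there are a finite $\chi$ and a class $\Pi$ of Natarajan dimension $d$ such that, for every $\delta\le1/4$,
$$\liminf_{T\to\infty}\sqrt T\,\mathfrak R_T(\Pi,\mathcal B)\gtrsim\sqrt{(K+1/\delta)\,d\log K},$$
$$\liminf_{T\to\infty}\sqrt T\,\mathfrak R_T(\Pi,\mathcal M)\gtrsim\sqrt{\big(K\log(1/\delta)+J^2/\delta\big)\,d\log K}.$$

**Step 1: The policy class.** Let $q$ be the largest power of two with $q\le K$, and identify the field $\mathbb F_q$ with the first $q$ arms. A context is a triple $(z,\tau,\iota)$, where $z\in\mathbb F_q^d$, $\tau$ is a permutation of $[K]$, and $\iota=\pm1$. The policies are the linear hash functions (cf. Carter and Wegman, 1979)
$$\pi_u(z,\tau,\iota)=\langle u,z\rangle,\qquad u\in\mathbb F_q^d.$$
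A basis is shattered. Among any $d+1$ contexts, linear dependence makes one label a function of the others. So the dimension is $d$.

We write $(m\circ\tau)_{ab}=m_{\tau(a)\tau(b)}$. With uniform weights, $\theta_a(m\circ\tau)=\theta_{\tau(a)}(m)$ and $\theta(1-m)=-\theta(m)$. Both operations preserve $\mathcal B$ and $\mathcal M$.

**Step 2: Planting one good policy.** We slightly favor the arm chosen by a hidden policy. A fresh context spreads the candidates of small posterior mass almost evenly over the arms. While the hidden policy is such a candidate, each query involves its arm with probability $O(1/q)$.

**Lemma 3.** Let $q\ge\mathrm e^{16}$ and $m^0\in\mathcal M$. Compute $v_e$ and $\Omega_e$ at $m^0$ with $r\equiv1$. For $c\in[K]$, form $m^c$ by adding $\eta\sqrt{v_{cb}}$ to $m^0_{cb}$ for every $b\ne c$. If all $m^c$ lie in $\mathcal C$ for all small $\eta>0$, then
$$\liminf_{T\to\infty}\sqrt T\,\mathfrak R_T(\Pi,\mathcal C)\gtrsim\sqrt{d\log K/K}\,\sum_e\Omega_e\sqrt{v_e}.$$

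**Step 3: Forcing the learner to measure large gaps.** We pair the contexts so that a policy choosing a strong arm in one must choose a weak arm in the other. Let $F(m)$ be the mean score of the first $q/2$ arms minus the mean score of the last $q/2$ arms.

**Lemma 4.** Let $1<A\le36$ and let $m^{(p)}\in\mathcal C$ for $p\in[\delta,A\delta]$. Suppose each coordinate of $m^{(p)}$ is either identically $1/2$ or identically $1-p$. If $F(m^{(\delta)})-F(m^{(A\delta)})\ge\beta_0>0$, then
$$\liminf_{T\to\infty}\sqrt T\,\mathfrak R_T(\Pi,\mathcal C)\gtrsim\beta_0\sqrt{d\log K/\delta}.$$

Appendix A.5 deduces Theorem 1 by applying these lemmas to arms arranged in tiers.

### 4.2 Regret Upper Bound

Put $H_j=\log(2N(4^{-j}))$ and
$$\mathfrak r_T=\inf_{l\ge1}\Big\{\frac{l^2H_l}{T}+\frac1{\sqrt T}\sum_{j>l}2^{-j}\sqrt{H_j}\Big\}.$$
Monotonicity of $N$ gives $\sum_{j\ge1}2^{-j}\sqrt{H_j}\le1+2\kappa(\Pi)$. Thus $\mathfrak r_T=o(T^{-1/2})$ whenever $\kappa(\Pi)<\infty$. For Natarajan dimension $d\ge1$, Lemma 2 with $l=\lceil\log_2 2T\rceil$ gives $\mathfrak r_T\lesssim d\log^3(KT)/T$.

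**Theorem 2.** Assume (A1), (A2) and $\kappa(\Pi)<\infty$. Run the robust version, or the BTL version if $m(\chi)\subseteq\mathcal B$. For every $T\ge1$,
$$\mathbb ER(\hat\pi_T)\le C(1+\kappa(\Pi))\sqrt{\bar V/T}+C_0(\varepsilon_T^2+\mathfrak r_T).$$
Here $C$ is universal and $C_0$ is bounded by a fixed polynomial in $K$, $1/\delta$ and $1/r_0$. Under (A3), the second term is $o(T^{-1/2})$.

**Step 1: Chaining with the true variance.** We condition on the entire context sequence. This fixes the behavior of every policy and leaves the noise a martingale. Conditional variances then govern the leading term, and the size of the increments enters only the remainder.

**Lemma 5.** Fix $x_1,\dots,x_T$ and $\pi_0\in\Pi$. Let $Z_t\in\mathbb R^K$ be martingale differences with $\operatorname{osc}Z_t\le B$. Suppose $\max_{i,j}\mathbb E_{t-1}(Z_{t,i}-Z_{t,j})^2\le s_t+\xi_t$, where $s_t\ge0$ is deterministic and $\xi_t\ge0$. Then
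$$\mathbb E\sup_{\pi\in\Pi}\sum_t(Z_{t,\pi(x_t)}-Z_{t,\pi_0(x_t)})\lesssim(1+\kappa(\Pi))\Big(\sum_ts_t\Big)^{1/2}+\mathbb E\sum_t\xi_t+(1+B)T\mathfrak r_T.$$

**Step 2: Bounding the oracle variance.** The main work is part (c) below. Its proof bounds the electrical potential $L^+\gamma_{ij}$ pointwise and combines this with the cut identity.

**Proposition 1.**

(a) The robust version has $\bar V\le8V^*$, with $V^*$ as in Theorem 2 of RRY.

(b) If $m(\chi)\subseteq\mathcal B$, the BTL version has $\bar V\lesssim K+1/\delta$.

(c) If $\rho$ is uniform, the robust version has $\bar V\lesssim K\log^2(1/\delta)+J^2/\delta$.

**Step 3: Matching the bounds.** Theorems 1 and 2, Proposition 1, Lemma 2 and Remark 2 combine to give the minimax rates.

**Corollary 1.** Let $d\ge3$. Let $\mathfrak C(\mathcal C)$ be the supremum of $\limsup_T\sqrt T\,\mathfrak R_T(\Pi,\mathcal C)$ over finite $\chi$ and classes of Natarajan dimension at most $d$. Then
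$$\mathfrak C(\mathcal B)\asymp\sqrt{(K+1/\delta)\,d\log K}.$$
If $K\log^2(1/\delta)\le\delta^{-2}$, then
$$\mathfrak C(\mathcal M)\asymp J\sqrt{d\log K/\delta}.$$
This condition holds, with $J\asymp K$, whenever $\delta\le2/(K(K-1))$. For all other $(K,\delta)$, the bounds on $\mathfrak C(\mathcal M)$ differ by a factor $O(\sqrt{\log(1/\delta)})$.

The same upper bounds hold on any context space under (A3). Some condition of this kind is necessary, because the term $\varepsilon_T^2$ cannot be removed.

**Proposition 2.** Let $K=2$ and $\chi=[0,1]\times\{\pm1\}$, and let $\Pi$ consist of the two constant policies. Put $\bar m(y,\iota)=1/2+\iota/6$. For every $T$, every $0<\epsilon\le1/12$ and every algorithm, the supremum of $\mathbb ER(\hat\pi_T)$ over instances with $\sup_x|m(x)-\bar m(x)|\le\epsilon$ is at least $\epsilon^2/3$.

On these instances the known estimate $\hat m_t=\bar m(X_t)$ has $\varepsilon_T\le\epsilon$. So an accuracy guarantee of larger order than $T^{-1/4}$ cannot, by itself, yield regret $O(T^{-1/2})$.

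## 5 Concluding Discussions

Under BTL, the cost of many arms and the cost of lopsided comparisons add. Misspecification raises the cost, but only polynomially.

Two gaps remain. For arbitrary preferences with $K\log^2(1/\delta)>\delta^{-2}$, our bounds differ by up to $\sqrt{\log(1/\delta)}$. Our lower bound also requires $d\ge3$. The sharp rates are asymptotic in $T$, and we have not evaluated the sampling rule empirically.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J. and Schapire, R. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.
- Ben Yahmed, A., Abeille, M. and Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
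- Carter, J. L. and Wegman, M. (1979). Universal classes of hash functions. *J. Comput. Syst. Sci.* 18.
- Chase, Z., Ito, S. and Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- Dudley, R. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
- Frauen, D., Deviyani, A., van der Schaar, M. and Feuerriegel, S. (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.
- Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- Haussler, D. and Long, P. (1995). A generalization of Sauer's lemma. *J. Combin. Theory A* 71.
- Hendrickx, J., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
- Ito, S. (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*.
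- Kato, M., Okumura, K., Ishihara, T. and Kitagawa, T. (2024). Adaptive experimental design for policy learning. arXiv:2401.03756.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Li, X. and Li, S. (2025). Efficient inference for covariate-adjusted Bradley–Terry model with covariate shift. arXiv:2503.18256.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Roy, S., Ren, Z. and Yu, M. (2026). Policy learning via active preference collection with applications to AI prompt routing. arXiv:2611.37600.
- Zhan, R., Ren, Z., Athey, S. and Zhou, Z. (2024). Policy learning with adaptively collected data. *Management Science* 70.
- Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Operations Research* 71.

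## Appendix A: Proofs and Technical Details

### A.1 Proof of Lemma 1

Sort the scores in decreasing order and apply (2) to $S=[k]$. The largest logistic factor on the left is $\sigma(\theta_{k+1}-\theta_k)$, so this factor is at least $\delta$. Hence consecutive scores differ by at most $\log(1/\delta)$, and $h_{k,k+1}\ge\delta/2$.

Deleting all edges outside the sorted path can only increase resistances, so $\Omega_{ij}\le\bar\Omega$. Cauchy–Schwarz in (3) gives $|g^{ij}_e|\le r_e\bar\Omega$.

Now move along the segment from $m$ to $m'$, and put $\Delta=\Vert m-m'\Vert_\infty$. The bound just proved gives $\operatorname{osc}\dot\theta\le\bar\Omega\Delta$. Since $|\sigma''|\le\sigma'$, we have $-\bar\Omega\Delta L\preceq\dot L\preceq\bar\Omega\Delta L$. Therefore
$$|\dot g^{ij}_e|=r_e|\gamma_{ij}^\top L^+\dot LL^+\gamma_e|\le r_e\bar\Omega\Delta\sqrt{\Omega_{ij}\Omega_e}\le r_e\bar\Omega^2\Delta.\qquad\square$$

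### A.2 Proof of Lemma 2

By Haussler and Long (1995), $\Pi$ has at most $(\mathrm enK^2/d)^d$ restrictions to $n\ge d$ points. We follow the extraction argument of Dudley (1978).

Take $M$ policies at pairwise $\nu$-distance greater than $\eta$. We may assume $y:=(\log M)/d\ge1$. A sample of $n=\lceil2\log M/\eta\rceil\le3dy/\eta$ points from $\nu$ separates all of them with positive probability. Thus
$$y\le\log(3\mathrm eK^2/\eta)+\log y\le\log(3\mathrm eK^2/\eta)+y/2.$$
A maximal packing is a cover, which proves the claim. $\square$

### A.3 Proof of Lemma 3

Take $\eta^2=dq\log q/(200T)$ with $T$ large, and let the contexts be uniform. Under $P_u$ set $m(z,\tau,\iota)=m^c\circ\tau$, where $c=\tau(\langle u,z\rangle)$. Under a reference law $P_\circ$ set $m(z,\tau,\iota)=m^0\circ\tau$. These laws differ only on pairs containing the arm chosen by $\pi_u$. On such pairs the KL divergence is at most the $\chi^2$ divergence, which is $\eta^2$.

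**Cost of an error.** Let $\alpha=K^{-1}\sum_c\theta_c(m^c)$. By (3) and the centering of the scores,
$$K\alpha=\eta\sum_c\sum_{b\ne c}\sqrt{v_{cb}}\,\mathbf 1_c^\top L^+\gamma_{cb}+O(\eta^2)=\eta\sum_e\Omega_e\sqrt{v_e}+O(\eta^2).\tag{4}$$
Averaged over $\tau$, the arm $\langle u,z\rangle$ has score $\alpha$, and every other arm has score $-\alpha/(K-1)$. Distinct policies disagree with probability $1-1/q$. So every policy other than $\pi_u$ has regret at least $\alpha/2$ under $P_u$.

By (4), it remains to show that a uniformly drawn index $U$ is identified with probability at most $1/2$.

**Stopping each candidate.** Let $\Lambda_t(u)$ be the likelihood ratio of $P_u$ to $P_\circ$ after $t$ rounds, and let $\bar\Lambda_t$ be its average over $u$. The posterior of $U$ is $\mu_t(u)=\Lambda_t(u)/(q^d\bar\Lambda_t)$. Put $G=q^{d-2}/8$, so that $\log G\ge\frac d6\log q\ge8$. Define
$$\zeta_u=\min\{t\ge0:\Lambda_t(u)\ge G\text{ or }\bar\Lambda_t\le1/8\},\qquad \nu_t(u)=\mu_t(u)\mathbf 1\{\zeta_u>t\}.$$
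Then $\nu_t(u)\le q^{-2}$, and the total mass $|\nu_t|$ is at most one.

Fix the history up to time $t$. For the next value of $z$, let $W_a=\sum_u\nu_t(u)\mathbf 1\{\langle u,z\rangle=a\}$. Distinct indices collide with probability $1/q$, so
$$\mathbb E_z\sum_{a\in\mathbb F_q}(W_a-|\nu_t|/q)^2=(1-1/q)\sum_u\nu_t(u)^2\le q^{-2}.$$
It follows that $\mathbb E_z\max_aW_a\le2/q$. Neither the new context nor the choice of pair changes the posterior. Hence
$$\mathbb P\big(\zeta_U>t,\ \pi_U(X_{t+1})\in e_{t+1}\big)\le4/q.\tag{5}$$

**Probability of success.** Put $\Lambda=\Lambda_{T\wedge\zeta_U}(U)$. The chain rule and (5) give $\mathbb E\log\Lambda\le4\eta^2T/q\le(\log G)/8$. Also $\mathbb E(\log\Lambda)^-\le\mathbb E\Lambda^{-1}=1$. Markov's inequality now yields $\mathbb P(\Lambda\ge G)\le1/4$.

Under the mixture law, $1/\bar\Lambda_t$ is a nonnegative martingale with mean one. So $\mathbb P(\min_{t\le T}\bar\Lambda_t\le1/8)\le1/8$, and therefore $\mathbb P(\zeta_U\le T)\le3/8$.

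Finally, the output $\hat u$ satisfies $\mathbb P(\hat u=U,\ \zeta_U>T)=\mathbb E\nu_T(\hat u)\le q^{-2}$. Thus $\mathbb P(\hat u=U)\le1/2$. $\square$

### A.4 Proof of Lemma 4

Put $n=d\log_2q$, and divide $[\delta,A\delta]$ into $M=\lceil72\sqrt{\delta T/n}\rceil$ equal intervals. The endpoints of one of them give vectors $m^+,m^-$ with
$$\beta:=F(m^+)-F(m^-)\ge\beta_0/M.$$
On each pair, their KL divergence in either direction is at most $(36\delta/M)^2/(\delta/2)\le n/(2T)$.

Fix a nonzero additive map $f:\mathbb F_q\to\mathbb F_2$ and a basis $z_1,\dots,z_n$ of $\mathbb F_q^d$ over $\mathbb F_2$. The map $u\mapsto(f(\langle u,z_j\rangle))_{j\le n}$ is additive. It is injective, because $\langle u,\cdot\rangle$ is onto $\mathbb F_q$ for $u\ne0$. Hence it is a bijection onto $\mathbb F_2^n$.

Draw the three parts of the context independently. Let $z$ be uniform on the basis and let $\iota$ be uniform. Let $\tau$ be uniform among the permutations that send $f^{-1}(1)$ to the first $q/2$ arms and $f^{-1}(0)$ to the last $q/2$ arms. For $\omega\in\{\pm\}^n$ define
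$$m(z_j,\tau,1)=m^{\omega_j}\circ\tau,\qquad m(z_j,\tau,-1)=(1-m^{-\omega_j})\circ\tau.$$

Given $z_j$, the mean score of an arm $a\in\mathbb F_q$ depends only on $f(a)$. The mean for $f(a)=1$ minus the mean for $f(a)=0$ is $\omega_j\beta/2$. Each policy thus encodes a guess of $\omega$, and every guess is available. Its regret is $\beta/2$ times the fraction of wrong signs.

We finish with Assouad's argument. Flipping one sign changes the law of the data by at most $(T/n)\cdot n/(2T)=1/2$ in KL divergence. By Pinsker's inequality, each sign of a uniform $\omega$ is guessed wrongly with probability at least $1/4$. So $\mathfrak R_T\ge\beta_0/(8M)$. $\square$

### A.5 Proof of Theorem 1

A *tiered* vector splits the arms into $I\le K$ consecutive tiers, with sizes in $[n,2n]$ where $n=\lfloor K/I\rfloor$. Arms within a tier are tied, and all other probabilities depend only on the two tiers involved.

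With uniform weights, the stationarity equations read $\sum_b\sigma(\theta_a-\theta_b)=\sum_bm_{ab}$, where $m_{aa}=1/2$. Scores are therefore ordered like row sums, and are constant on tiers. We obtain the four terms separately, noting that $\mathcal B\subseteq\mathcal M$.

**The term $1/\delta$.** Take two tiers, of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let the first beat the second with probability $1-p$, for $p\in[\delta,2\delta]$. These vectors lie in $\mathcal B$ and have $F=\log((1-p)/p)$. Lemma 4 applies with $\beta_0=\log2$.

**The term $K$.** If $K<\mathrm e^{17}$, the previous case suffices. Otherwise apply Lemma 3 with $m^0\equiv1/2$. Each $m^c$ lies in $\mathcal B$, and $\Omega_e=8/K$. Hence $\sum_e\Omega_e\sqrt{v_e}=2(K-1)$.

**The term $J^2/\delta$.** Let $I=\min\{K,\lfloor1/(12\sqrt\delta)\rfloor\}$. If $I<4$, then $J<48$ and the first case suffices. Otherwise let each tier beat every later tier with probability $1-p$, for $p\in[\delta,36\delta]$.

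Let $\lambda_k(p)$ be the score gap after tier $k$, and let $N_k\le n^2I^2$ be the number of pairs that cross it. By (2),
$$\sigma(-\lambda_k)\le pN_k/n^2\le1/4.$$
Thus every gap is at least $\log3$, and $\mathrm e^{-\lambda_k}\le\frac43pN_k/n^2$. Using (2) again,
$$pN_k\le4n^2\mathrm e^{-\lambda_k}\Big(\sum_{i\ge0}3^{-i}\Big)^2=9n^2\mathrm e^{-\lambda_k}.$$
These two bounds give $\lambda_k(\delta)-\lambda_k(36\delta)\ge\log3$ for every $k$. For $a\le q/2$, the arms $a$ and $a+K-q/2$ are separated by at least $\lfloor I/4\rfloor$ gaps. So Lemma 4 applies with $\beta_0\gtrsim I\gtrsim J$.

**The term $K\log(1/\delta)$.** The earlier terms dominate this one unless $K\ge\max\{\mathrm e^{17},1/\delta\}$ and $\delta\le1/64$. In that case put $I=\lfloor(8\delta)^{-1/3}\rfloor\ge2$ and $H=\sum_{l\le I}1/l\asymp\log(1/\delta)$. Let an arm beat one that is $l$ tiers above it with probability $p_l=1/(4l^2H)\ge2\delta$.

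At every tier boundary, the right side of (2) is at most $4n^2\sum_llp_l\le n^2$. Since $h_{ab}\le\sigma(\theta_b-\theta_a)$, and each tier has at least $n$ interchangeable arms, we get $L_{aa}\le n/2+2n^2/n\le3n$. Hence $\Omega_{ab}\ge1/L_{aa}\ge1/(3n)$. Moreover,
$$\sum_e\sqrt{v_e}\ge n^2\sum_{l<I}(I-l)\sqrt{p_l/2}=\frac{n^2I(H-1)}{\sqrt{8H}}\gtrsim nK\sqrt H.$$
So $\sum_e\Omega_e\sqrt{v_e}\gtrsim K\sqrt{\log(1/\delta)}$, and Lemma 3 completes the proof. $\square$

### A.6 Proof of Lemma 5

Let $M$ be a martingale starting at zero, with increments bounded by $B$ and predictable variation $\langle M\rangle$. For $0<\lambda\le1/B$, the process $\exp(\lambda M-\lambda^2\langle M\rangle)$ is a supermartingale. For $n$ such martingales, Jensen's inequality and optimization over $\lambda$ give
$$\mathbb E\max M_T\le2\sqrt{\mathbb E[\max\langle M\rangle_T]\log n}+B\log n.\tag{6}$$

Put $\Sigma=\sum_ts_t$ and $\Xi=\mathbb E\sum_t\xi_t$. Give round $t$ the mass $(s_t/\Sigma+1/T)/2$, or $1/T$ if $\Sigma=0$. For $j\ge1$, take a minimal $4^{-j}$-cover of $\Pi$ under this measure, and let $\pi_j$ be its element nearest to $\pi$. For large $j$, $\pi_j$ agrees with $\pi$ in every round. So the sum telescopes over the links $(\pi_j,\pi_{j-1})$.

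There are at most $\mathrm e^{2H_j}$ links at level $j$. The two ends of a link differ on a fixed set of rounds. This set has at most $10\cdot4^{-j}T$ elements, and the $s_t$ sum over it to at most $10\cdot4^{-j}\Sigma$.

Fix $l\ge1$. By (6), a level $j\le l$ contributes at most a constant times
$$2^{-j}\sqrt{\Sigma H_j}+\sqrt{\Xi H_l}+BH_l.$$
By the Azuma–Hoeffding maximal bound, a level $j>l$ contributes at most a constant times $B2^{-j}\sqrt{TH_j}$. Sum over $j$, use $l\sqrt{\Xi H_l}\le\Xi+l^2H_l$, and minimize over $l$. $\square$

### A.7 Proof of Theorem 2

Below, $C_0$ denotes a polynomial bound that may change from line to line. Let $\mathbb E_{t-1}$ condition on all of $X_1,\dots,X_T$ and on the first $t-1$ rounds. The algorithm never looks at future contexts. So under this conditioning we still have $e_t\sim w_t$, and $Y_t$ is still Bernoulli with mean $m_{e_t}(X_t)$.

**Bias.** In both versions $\theta(m(X_t);r_t)=\theta^*(X_t)$. The vector $\mathbb E_{t-1}\Gamma_t$ is the first-order Taylor approximation of this quantity at $\hat m_t$. Lemma 1 gives
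$$\operatorname{osc}\big(\mathbb E_{t-1}\Gamma_t-\theta^*(X_t)\big)\le\bar\Omega^2\Delta_t^2/2.\tag{7}$$

**Variance.** Let $Z_t=\Gamma_t-\mathbb E_{t-1}\Gamma_t$, so that $\operatorname{osc}Z_t\le2K^2\bar\Omega$. With $m=m(X_t)$,
$$\mathbb E_{t-1}(Z_{t,i}-Z_{t,j})^2\le\sum_e g^{ij}_e(\hat m_t;r_t)^2\,(v_e+\Delta_t^2)/w_{t,e}.$$
By Lemma 1 and Minkowski's inequality, the square root of the right side is at most $\sqrt{\Phi(m,w_t,r_t)}+C_0\Delta_t$.

The map $m_e\mapsto\sqrt{v_e}$ is $\delta^{-1/2}$-Lipschitz. The same tools therefore show that $\sqrt\Phi$ is $C_0$-Lipschitz in $m$, uniformly over $w\in\mathcal W$ and over the weights allowed in Lemma 1. Since $w_t$ is optimal at $\hat m_t$, we get $\sqrt{\Phi(m,w_t,r_t)}\le\sqrt{V(X_t)}+2C_0\Delta_t$. Hence
$$\max_{i,j}\mathbb E_{t-1}(Z_{t,i}-Z_{t,j})^2\le2V(X_t)+C_0\Delta_t^2.\tag{8}$$

**Regret.** Fix $\pi_0\in\Pi$ and put $f_\pi(x)=\theta^*_{\pi(x)}(x)-\theta^*_{\pi_0(x)}(x)$. The definition of $\hat\pi_T$ and (7) give
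$$T\big(Q(\pi_0)-Q(\hat\pi_T)\big)\le\sup_\pi\sum_t(Z_{t,\pi(X_t)}-Z_{t,\pi_0(X_t)})+\sup_\pi\sum_t\big(f_\pi(X_t)-\mathbb Ef_\pi\big)+C_0\sum_t\Delta_t^2.$$
For the first supremum, apply Lemma 5 conditionally on the contexts, using (8).

For the second, symmetrize with independent signs $\omega_t$. Then apply Lemma 5 to the differences $\omega_t\theta^*(X_t)$, with $s_t=\operatorname{osc}(\theta^*(X_t))^2$, $\xi_t=0$ and $B=K\log(1/\delta)$.

Average over the contexts using Jensen's inequality, and take the supremum over $\pi_0$. $\square$

### A.8 Proof of Proposition 1

We argue at a fixed context. Averaging any law $w$ with the uniform law gives an element of $\mathcal W$ that is at least $w/2$. For fixed $r$, this at most doubles $\Phi$.

**Part (a).** RRY define
$$V^*=\mathbb E\Big[\sum_a(\theta^*_a)^2+\Vert\mathbf A\Vert_F^2\sum_ev_e\Big]$$
in terms of the centered scores. Their matrix $\mathbf A$ has a column $-\rho_{ab}L_1^{-1}\mathbf 1_a$ for each ordered pair $(a,b)$ with $a\ne1$. Here $L_1$ is $L$ without its first row and column.

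In the normalization $\theta_1=0$, the derivative $\partial\theta/\partial m_{ab}$ is column $(b,a)$ minus column $(a,b)$, with absent columns read as zero. Hence $\sum_e(g^{ij}_e)^2\le4\Vert\mathbf A\Vert_F^2$. Choosing $w\propto v$ gives $V\le8\Vert\mathbf A\Vert_F^2\sum_ev_e$. Finally, $\operatorname{osc}(\theta^*)^2\le2\sum_a(\theta_a^*)^2$.

**Part (b).** On $\mathcal B$ we have $h_e=v_e$ and $\operatorname{osc}\theta\le\log(1/\delta)$. By (3), $\Phi(m,w,w)$ is the largest effective resistance in the network with conductances $w_ev_e$.

Group the arms by $j=\lfloor\max_b\theta_b-\theta_a\rfloor$, and choose a hub in each nonempty group. Use a best arm as the hub of group $0$. Join every arm to its hub, and join the other hubs to this best arm. The result is a tree of diameter at most four. Since $1/\sigma'(y)\le4\mathrm e^{|y|}$,
$$S:=\sum_{e\in\text{tree}}\frac1{v_e}\le4\mathrm eK+\sum_{1\le j\le\log(1/\delta)}4\mathrm e^{j+1}\lesssim K+1/\delta.$$
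Taking $w_e=1/(Sv_e)$ on the tree gives each edge resistance $S$. After averaging with the uniform law, monotonicity of resistance gives $V\le8S$.

**Part (c).** Rescale to $r\equiv1$ and sort so that $\theta_1\ge\dots\ge\theta_K$. For $y\in\mathbb R$ define
$$\psi_a(y)=\mathrm e^{-|\theta_a-y|},\qquad D(y)=\sum_a\psi_a(y),\qquad D_a=D(\theta_a).$$
We set $h_{aa}=1/4$ and use the bounds $\frac14\mathrm e^{-|y|}\le\sigma'(y)\le\mathrm e^{-|y|}$.

*Step 1: A pointwise bound on the influence.* Fix $i\ne j$ and let $\phi=L^+\gamma_{ij}$, so that $g^{ij}_{ab}=\phi_a-\phi_b$. Summing the equations $L\phi=\gamma_{ij}$ over $\{a:\phi_a>\lambda\}$ gives
$$\sum_{\phi_a>\lambda\ge\phi_b}h_{ab}(\phi_a-\phi_b)\le1.$$
Take $\lambda$ to be a median of $\phi$ under the weights $\psi_a(y)$. Since $\psi_a\psi_b\le4h_{ab}$, we obtain $\sum_a\psi_a(\phi_a-\lambda)^+\le8/D$. The same bound holds for the negative parts. So the weighted mean $\bar\phi(y)=\sum_a\psi_a\phi_a/D$ satisfies
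$$\sum_a\psi_a(y)\,|\phi_a-\bar\phi(y)|\le32/D(y).\tag{9}$$
Almost everywhere, $|\psi_a'|=\psi_a$ and $\bar\phi'=\sum_a\psi_a'(\phi_a-\bar\phi)/D$. Thus (9) gives $|\bar\phi'|\le32/D^2$.

At $y=\theta_a$ we have $\psi_b/4\le h_{ab}\le\psi_b$, and
$$\Big(\sum_bh_{ab}\Big)(\phi_a-\bar\phi)=(L\phi)_a+\sum_bh_{ab}(\phi_b-\bar\phi).$$
By (9), this gives $|\phi_a-\bar\phi(\theta_a)|\le4\cdot\mathbf 1\{a\in\{i,j\}\}/D_a+128/D_a^2$. Consequently, for $a<b$,
$$|g^{ij}_{ab}|\le128\,\ell_{ab}+\sum_{c\in\{a,b\}\cap\{i,j\}}\frac4{D_c},\qquad \ell_{ab}:=\frac1{D_a^2}+\frac1{D_b^2}+\int_{\theta_b}^{\theta_a}\frac{dy}{D(y)^2}.\tag{10}$$

*Step 2: A design.* Put
$$\beta_a=\frac1{D_a}\sum_{b\ne a}\sqrt{v_{ab}},\qquad S_1=\sum_e\ell_e\sqrt{v_e},\qquad S_2=\sum_a\beta_a^2.$$
Consider the probability vectors
$$w'_e=\frac{\ell_e\sqrt{v_e}}{S_1},\qquad w''_{ab}=\frac{\sqrt{v_{ab}}}{S_2}\Big(\frac{\beta_a}{D_a}+\frac{\beta_b}{D_b}\Big).$$
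They satisfy $\sum_e\ell_e^2v_e/w'_e=S_1^2$, and $\sum_{b\ne c}v_{cb}/(D_c^2w''_{cb})\le S_2$ for every $c$. Using their average together with (10) gives $V\lesssim S_1^2+S_2$.

*Step 3: Cuts and the range of the scores.* For $1\le k<K$, let $c_k=\sum_{a\le k<b}m_{ba}$. For $y\in[\theta_{k+1},\theta_k]$, let $D^+=\sum_{a\le k}\psi_a(y)$ and $D^-=D-D^+$. By (2) and $\sigma(y)\le\mathrm e^y$,
$$\delta k(K-k)\le c_k\le D^+D^-\le D(y)^2/4.\tag{11}$$
Since $D^+\le k$ and $D^-\le K-k$, we get $D^-\ge\delta(K-k)$ and $D^+\ge\delta k$. So $\delta K\le D\le K$ on $[\theta_K,\theta_1]$.

Let $M(y)=\int_{-\infty}^yD\le2K$. On the $k$th gap we have $M\le2(K-k)+D$. If $k\ge K/2$, then $D^2\ge2\delta K(K-k)$ and $D^2\ge\delta KD$. Adding these gives $2D^2\ge\delta KM$, that is, $(\sqrt M)'\ge\sqrt{\delta K/8}$. These gaps therefore have total length at most $4/\sqrt\delta$. Reflection treats the remaining gaps, so
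$$\operatorname{osc}\theta\le8/\sqrt\delta.\tag{12}$$

*Step 4: Bounding $S_1$.* Note that $v_{ab}\le m_{ba}$. On each gap, $D^+D^-/D^2=\sigma'(2y+\text{const})$. This function is at most $1/4$, and its integral is at most $1/2$. By (11) and (12),
$$\sum_{a<b}v_{ab}\int_{\theta_b}^{\theta_a}D^{-2}\le\sum_k\int_{\theta_{k+1}}^{\theta_k}\frac{c_k}{D^2}\le\min\{K/2,\ 2/\sqrt\delta\}.$$

Next group the scores into unit intervals. By (12) there are $O(J)$ nonempty groups. Consider a group $\{k+1,\dots,k'\}$ of size $n$. Its values $D_a$ agree within a factor $\mathrm e$, and each is at least $n/\mathrm e$. With $c_0=c_K=0$, (11) gives
$$\sum_{k<a\le k'}\sum_{b\ne a}v_{ab}\le n^2/4+c_k+c_{k'}\le(n^2+D_{k+1}^2+D_{k'}^2)/4.$$
Each group thus contributes $O(1)$ to the following sum:
$$\sum_aD_a^{-2}\sum_{b\ne a}v_{ab}\lesssim J.\tag{13}$$
Hence $\sum_e\ell_ev_e\lesssim J$. Since $v_e\ge\delta/2$, we conclude that $S_1\lesssim J/\sqrt\delta$.

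*Step 5: Bounding $S_2$.* We have $\sum_{b\ne a}(|a-b|+\delta K)^{-1}\le2\log(1+1/\delta)$. By Cauchy–Schwarz,
$$S_2\lesssim\log(1/\delta)\sum_aD_a^{-2}\sum_{b\ne a}v_{ab}\,(|a-b|+\delta K).$$
By (13), the part of the double sum containing $\delta K$ is $O(\delta KJ)=O(K)$. The other part equals
$$\sum_k\ \sum_{a\le k<b}v_{ab}\,(D_a^{-2}+D_b^{-2}).\tag{14}$$
Fix $k$, and consider the arms $a\le k$ with $2^l\le D_a<2^{l+1}$. Let $a_0$ be the largest of these indices. All pairs joining these arms to arms $b>k$ cross the cut at $a_0$. By (11), their terms $v_{ab}D_a^{-2}$ sum to at most $4^{-l}c_{a_0}\le1$. The terms $v_{ab}D_b^{-2}$ are treated symmetrically.

Since $\delta K\le D_a\le K$, only $O(\log(1/\delta))$ values of $l$ occur. So (14) is $O(K\log(1/\delta))$, and $S_2\lesssim K\log^2(1/\delta)$. Together with Steps 2 and 4 and with (12), this proves (c). $\square$

### A.9 Proof of Proposition 2

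We use random sign perturbations, as in Robins et al. (2009) and Balakrishnan, Kennedy and Wasserman (2023).

Let the contexts be uniform, and split $[0,1]$ into $n$ equal cells. Draw independent uniform signs $\omega,\xi_1,\dots,\xi_n$. For $y$ in cell $k$, set
$$m(y,\iota)=\bar m(y,\iota)+\epsilon\,\xi_k\mathbf 1\{\iota=\omega\}.$$
All of these probabilities lie in $[1/4,3/4]$. The second derivative of $\sigma^{-1}$ is at least $8/3$ on $[7/12,3/4]$. Therefore
$$\beta:=\tfrac12\big[\sigma^{-1}(\tfrac23+\epsilon)+\sigma^{-1}(\tfrac23-\epsilon)\big]-\sigma^{-1}(\tfrac23)\ge\tfrac43\epsilon^2.$$

As $n\to\infty$, the value of the first policy minus that of the second converges in $L^1$ to $\omega\beta/2$. With probability tending to one, the $T$ contexts fall in distinct cells. On that event, averaging over the $\xi_k$ makes the law of the data independent of $\omega$. Every algorithm therefore has Bayes regret tending to $\beta/4\ge\epsilon^2/3$. $\square$
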